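# Nearly Horizon-Free Learning of POMDPs without Observability

Claude

*Autonomous unpublished manuscript*

Horizon-free guarantees in reinforcement learning (RL) have relied on the learner seeing the state, either during an episode or after it. We remove this requirement. Consider any time-homogeneous partially observable MDP (POMDP) with $S$ hidden states, $A$ actions, $O$ observations, horizon $H$ and total reward in $[0,1]$. We show that $K$ episodes suffice to find, with probability $1-\delta$, a policy whose performance gap is at most
$$\big(2+\log(HK/\delta)\big)^{\mathrm{poly}(S,A,O)}\Big(\frac1{\sqrt K}+\frac{\kappa}{K}\Big).$$
No observability, identifiability or mixing condition is assumed. The coefficient $\kappa$ is bounded independently of $H$ for every fixed POMDP, and it never exceeds $H+1$. We also show that the factor multiplying $1/\sqrt K$ must be $(\log H)^{\Omega(S)}$.

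## 1 Introduction

Jiang and Agarwal [2] asked whether a long horizon makes RL statistically harder once the total reward is normalized. For tabular MDPs it does not [3–6]. Chapter 3 of Wang's thesis [1] extends this conclusion to general model classes of small eluder dimension. All of these results assume that the state is visible.

The horizon looks most costly when the state is hidden, as it is when an environment's context is withheld [1, Chapter 4]. A good policy may then depend on the entire history, and the standard lower bound for POMDPs is exponential in $H$ [7]. However, that bound uses a model whose size grows with $H$. It leaves the following question open.

> *Does a long horizon make a finite POMDP hard to learn?*

Parameter differences of size $1/\mathrm{poly}(H)$ matter here, because a policy can accumulate weak evidence about the hidden state and act on it. Yet the parameters need not be identifiable. Testing every model on a sufficiently fine grid costs $H^{\mathrm{poly}(S,A,O)}$ episodes.

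Our contributions are as follows.

1. **A nearly horizon-free rate for all POMDPs.** An $\epsilon$-optimal policy can be learned from $\tilde O(1/\epsilon^2+\kappa/\epsilon)$ episodes, where $\tilde O$ hides $\log^{\mathrm{poly}(S,A,O)}$ factors (Theorem 3).
2. **Polylogarithmic sample complexity.** The whole bound is polylogarithmic in $H$ for every fixed POMDP. The same holds uniformly over latent MDPs, and over POMDPs whose initial probabilities are bounded below (Corollary 4).
3. **A lower bound.** The exponent of $\log H$ must grow linearly with $S$, even when $A=O=2$ (Theorem 5).

We do not remove $\kappa$. If transition probabilities shrink with $H$, the lower-order term can be as large as $H/\epsilon$. Our algorithm is also not computationally efficient.

| Result | Requirement | Dependence on $H$ |
|---|---|---|
| Optimistic MLE [9] | revealing observations | $\mathrm{poly}(H)$ |
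| [10] | states revealed in hindsight | $\mathrm{poly}(H)$ |
| [11] | latent MDP, context revealed in hindsight | $\mathrm{polylog}(H)$ |
| [12] | latent MDP with $M$ contexts | $H^{O(M)}$ |
| **Theorem 3** | none | $\mathrm{polylog}(H)$, apart from $\kappa/\epsilon$ |
| **Theorem 5** (lower bound) | none | $(\log H)^{\Omega(S)}$ |

## 2 Related Work

**Horizon-free RL.** Tabular MDPs admit bounds with no dependence on $H$ at all [4–6]. Theorem 5 shows that this fails for POMDPs. Comparing models multiplicatively rather than additively is an idea we take from [4]. The closest horizon-free result with hidden state is [11], which reveals the context after each episode.

**Learning POMDPs.** Bounds polynomial in all parameters are known when observations are informative about the state [8, 9]. Such conditions also make the filter forget its past [13]. Our analysis uses forgetting too, but must handle arbitrarily long periods without it. For latent MDPs without separation or hindsight, the closest result is [12].

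**Sources of the techniques.** Results on the coin problem show that a bounded-width branching program of length $H$ cannot detect a bias below $1/\mathrm{polylog}(H)$ [14, 15]. They do not apply here, because a policy has unbounded memory, but we borrow their induction on width. Splitting a chain along a rarely crossed boundary follows the spirit of Sonin's work [16]. Keeping a short list of estimates comes from list-decodable learning [17]. The perturbation use of the Markov chain tree theorem is classical [20]. The convex potential in Lemma 9 is a discrete form of Tanaka's local-time argument.

## 3 Preliminaries

**POMDPs.** A model is a vector $\theta=(\mu,B)\in\mathbb R^D$, where $D=S+S^2AO$. An episode starts at $s_0\sim\mu$. For $t=0,\dots,H-1$, the learner chooses $a_t$ from past actions and observations, and $(o_{t+1},s_{t+1})\sim B(\cdot\mid s_t,a_t)$. The states are never revealed.

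The total reward is a known function $r\in[0,1]$ of the observed trajectory. Observed per-step rewards can be treated as part of the observations. We write $V^\pi$ for the value of $\pi$ in the true model, and $V^\star$ for the maximum over history-dependent policies.

**Definition 1 (Exit ratio).** For sets $U_0\subseteq U_1\subseteq\dots\subseteq U_H\subseteq[S]$, let $t_{\rm ex}$ be the first $t$ with $s_t\notin U_t$. The exit ratio $\kappa$ is the smallest number such that, for all such sequences,
$$\max_\pi\ \mathbb P^\pi(t_{\rm ex}\le H)\ \le\ \kappa\,\max_{\pi,\sigma}\ \mathbb P^\pi(\sigma=t_{\rm ex}\le H),$$
where $\sigma$ ranges over stopping times of the observed history.

Thus $\kappa$ compares causing an exit with stopping at the moment it happens.

**Proposition 2.** We always have $1\le\kappa\le H+1$. Moreover:

1. $\kappa\le p_{\min}^{-S}$, where $p_{\min}$ is the smallest nonzero entry of $(\mu,B)$.
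2. $\kappa\le 1/\min_s\mu(s)$.
3. $\kappa\le M$ in a latent MDP, where the state consists of one of $M$ persistent hidden contexts and a visible component.

**Additional notation.** Throughout, "poly" denotes a polynomial in $S,A,O$ that may change between occurrences. Let $\Lambda=2+\log(HK/\delta)$. The oscillation of $f$ on $V$ is $\mathrm{osc}_Vf=\max_Vf-\min_Vf$.

Let $1/\eta=\lceil 10SO(H+1)K/\delta\rceil$, and let $\Theta$ be the finite set of models whose probabilities are positive multiples of $\eta$. A *cell* is a subset of $\Theta$.

## 4 Algorithm and Theoretical Analysis

### 4.1 Algorithm

The algorithm maintains a list of cells. It splits them until trajectory probabilities on each cell are nearly constant polynomials of low degree.

Each cell carries times $h_s\in\{0,\dots,H,\infty\}$. When $h_s<\infty$, the cell also carries a *launch policy*, which tries to stop in hidden state $s$ by time $h_s$. Exit times for the cell refer to the sets $U_t=\{s:h_s\le t\}$.

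**Plans.** A *plan* is a finite decision tree with an action at each inner node, one child per observation, and a nonempty set $U(\tau)\subseteq[S]$ at each node $\tau$. Its *width* is $\max_\tau|U(\tau)|$. It is *admissible* if its depth is at most $H-h_s$ for every state $s$ in its sets.

If the hidden state leaves the current set, the outcome of the plan is $\dagger$. Otherwise the outcome is the leaf together with the last hidden state. We write $Z^\theta(\tau;s,s')$ for the probability of going from $s$ at the root to $s'$ at $\tau$ without leaving the sets.

**Flat polynomials.** A polynomial in $\theta$ is *$(k,\gamma)$-flat* on $V$ if it has degree at most $k$ and either vanishes on $V$, or is positive on $V$ with $\max_V/\min_V\le e^\gamma$. Nonnegative combinations preserve flatness. Under products, both parameters add.

**Regular cells.** A cell $V$ is *$(w,k,\gamma,\xi)$-regular* if every coordinate of $\theta$ is $(1,\gamma)$-flat and the following holds. For every admissible plan of width at most $w$ and every starting state $s$, there are $(k,\gamma)$-flat polynomials $F_{\tau,s'}$ with
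$$\sum_{\text{leaves }\tau}\ \sum_{s'}\big|Z^\theta(\tau;s,s')-F_{\tau,s'}(\theta)\big|\le\xi\qquad\text{for all }\theta\in V.$$

**Algorithm 1 (Probe and Split).** The tolerances and the threshold $u=\Lambda^{\rm poly}/K$ are set in Appendix A.5.

1. **Initialize.** Partition $\Theta$ into cells on which every coordinate is flat. Set all $h_s=\infty$.
2. **Refine.** For $w=1,\dots,S$, run the experiments of Proposition 11 and split each cell into cells that are regular at width $w$.
3. **Extend.** In each cell, fix a model $\theta$. Find the smallest $h\le H$, no smaller than any finite $h_s$, for which some $s$ with $h_s=\infty$ and some $(\pi,\sigma)$ satisfy
$$\mathbb P^{\theta,\pi}(\sigma=t_{\rm ex}\le h,\ s_\sigma=s)\ge u.$$
If $h$ exists, set $h_s=h$, take $(\pi,\min\{\sigma,h\})$ as the launch policy, and return to Step 2 with this cell. Otherwise the cell is final.
4. **Select.** In each final cell, interpolate the values of all policies from rollouts of a few, and nominate the best. Evaluate the nominees and return the best one, $\hat\pi$.

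The algorithm does not need to know $\kappa$.

### 4.2 Main Results

**Theorem 3 (Performance gap).** For every time-homogeneous POMDP and $\delta\in(0,1)$, Algorithm 1 uses at most $K$ episodes and, with probability at least $1-\delta$,
$$V^\star-V^{\hat\pi}\ \le\ \Lambda^{\mathrm{poly}(S,A,O)}\Big(\frac1{\sqrt K}+\frac\kappa K\Big).$$

Combining this with Proposition 2 gives the following.

**Corollary 4 (Sample complexity).** An $\epsilon$-optimal policy can be learned from
$$\big(2+\log\tfrac{H}{\epsilon\delta}\big)^{\mathrm{poly}(S,A,O)}\Big(\frac1{\epsilon^2}+\frac{\min\{p_{\min}^{-S},\ 1/\min_s\mu(s),\ H+1\}}{\epsilon}\Big)$$
episodes. For a latent MDP with $M$ contexts, the minimum can be replaced by $M$.

**Theorem 5 (Lower bound).** Let $m\ge1$, $J=\lfloor\log_2(H/2m)\rfloor\ge60$ and $K\ge J^m$. For every algorithm, there is a POMDP with $S=2m+1$ and $A=O=2$ on which
$$\mathbb E\big[V^\star-V^{\hat\pi}\big]\ \ge\ \frac1{12}\sqrt{\frac{(J/300)^m}{K}}.$$

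**Discussion and Comparison.** For fixed $S,A,O$ and small $\epsilon$, the two theorems identify the cost of the horizon as a power of $\log H$. The exponent lies between $\Omega(S)$ and $\mathrm{poly}(S,A,O)$. Exponential dependence on $S$ is already forced by combination locks [7]. For latent MDPs, Corollary 4 replaces the $H^{O(M)}$ of [12] by $\mathrm{polylog}(H)$, at the price of a worse dependence on the model size.

### 4.3 Proof Sketch of Theorem 3

The main step passes from regularity at width $w-1$ to regularity at width $w$.

**A chain that remembers is narrow.** While the current state remains informative about the initial state, the hidden path alternates between two sets of at most $w-1$ states. Alternations are crossings of a reverse martingale, so there are few of them. The induction hypothesis therefore describes everything up to the time of forgetting (Lemma 8).

**Differences can be measured by one repeatable experiment.** Suppose some plan distinguishes two models. We rearrange its pieces into a controller with polylogarithmically many states. Repeating one cycle of this controller estimates a low-degree polynomial that separates the two models, and it does so under every model in the cell (Lemma 9).

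**Hidden states produce few false answers.** The experiment may start in the wrong hidden state. However, only $S$ clusters of answers can recur consistently. Since the parameter space has dimension $D$, the resulting lists cut a cell into only polylogarithmically many pieces. Lemma 10 makes these pieces regular at width $w$.

## 5 Conclusion and Future Work

Every finite time-homogeneous POMDP can be learned at a nearly horizon-free leading rate, and a power of $\log H$ is unavoidable. Two questions remain. The first is whether $\kappa$ can be removed, which would require experimenting on rare hidden states many times within one episode. The second is the exact exponent of $\log H$.

## Appendix A: Detailed Proofs

A.1 collects supporting facts. A.2–A.4 prove the three lemmas of the induction. A.5 proves Theorem 3, and A.6 proves Proposition 2 and Theorem 5.

### A.1 Supporting Lemmas

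We use the following standard facts.

* **Spanners [18].** A finite set of vectors spanning a space of dimension $n$ contains $n$ vectors that express all the others with coefficients in $[-1,1]$.
* **Sign patterns [19].** Any $N\ge1$ polynomials of degree at most $k\ge1$ on $\mathbb R^D$ have at most $(8ekN)^D$ sign patterns in $\{-,0,+\}^N$.
* **Tree theorem [20].** In a finite irreducible Markov chain, the stationary weight of a state is proportional to the sum, over spanning trees directed toward it, of the product of the edges' transition probabilities.
* **Upcrossings [21].** For $0<a<b$, a nonnegative martingale makes at least $i$ upcrossings of $[a,b]$ with probability at most $(a/b)^i$.
* **Contraction.** The Dobrushin coefficient of a stochastic kernel, the largest total variation (TV) distance between its rows, is submultiplicative.

**Lemma 6 (Normalization).** Let $(F_y)$ be $(k,\gamma)$-flat on $V$ and not all zero, with $\gamma\le1/2$ and sum $F$. Fix $\theta_0\in V$ and an integer $r\ge1$. There is a probability vector of $(rk,2\gamma)$-flat polynomials that is within $2^{1-r}$ of $(F_y/F)$ in $\ell_1$ on $V$, and equal to it at $\theta_0$.

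*Proof.* Rescale so that $F\in[e^{-\gamma},1]$, and put $t=(1-F)^r\le2^{-r}$. Take
$$(1-t)\frac{F_y}{F}+t\,\frac{F_y(\theta_0)}{F(\theta_0)}.$$
This is a polynomial because $F$ divides $1-t$. It is a convex combination of two values of $F_y/F$, which gives the remaining claims. ∎

**Lemma 7 (Shrinking).** For $k\ge1$ and $\rho\le1/2$, any cell $V$ can be split into $(k/\rho)^{\rm poly}$ cells, on each of which every polynomial $f$ of degree at most $k$ has oscillation at most $\rho\,\mathrm{osc}_Vf$.

*Proof.* Take a spanner of the vectors of monomials of degree at most $k$, evaluated on $V$. This gives $n\le(k+1)^D$ points $\theta_i\in V$ and polynomials $c_i$ of degree at most $k$ such that, on $V$,
$$|c_i|\le1,\qquad f=\sum_i f(\theta_i)\,c_i\quad\text{for every }f\text{ of degree at most }k.\tag{1}$$
Split $V$ by comparing each $c_i$ with the multiples of $\rho/n$ in $[-1,1]$. Applying (1) to $f-\min_Vf$ bounds the oscillation. The sign-pattern bound counts the cells. ∎

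**Conventions for A.2–A.4.** Fix $w\in[S]$, $\gamma\le1/100$ and $\xi\le\min\{\eta,\gamma\}$. Put
$$\lambda=\log(1/\xi)>2,\qquad \zeta=\frac{\xi}{1000H},\qquad L_0=\lceil\log_2(10K/\delta)\rceil+1=O(\lambda).$$
We assume that $V$ is $(w-1,k,\gamma',\xi')$-regular.

The remaining parameters are chosen in order. First, $\gamma_1=\gamma/\lambda^{\rm poly}$ is taken small enough for Lemma 9, whose requirements involve only $S$ and $\lambda$. Then $\gamma'=\gamma_1/\lambda^{\rm poly}$ and $\xi'=\xi^{O(1)}/\lambda^{\rm poly}\le\min\{\eta,\gamma'\}$ are taken small enough for Lemma 8. None of these choices depends on $k$ or $V$.

### A.2 Cutting a Plan into Moves

**Lemma 8.** Every admissible plan of width at most $w$ and positive depth has an initial subtree of positive depth, called a *move*, with the following property. Its outcome $y$ is $\dagger$, a leaf of the plan with its hidden state, or an inner node of the plan. There are probability vectors $P(\cdot\mid s)$ and $\beta_y$ of $(k\lambda^{\rm poly},\gamma_1)$-flat polynomials that define the rule

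> draw $y\sim P^\theta(\cdot\mid s)$; if $y$ is an inner node, draw the new hidden state from $\beta^\theta_y$.

For all $\theta\in V$ and all starting states $s$, this rule is within $\zeta$ in $\ell_1$ of the true joint law. Each $\beta_y$ is supported on $U(y)$, where its entries are at least $\eta/2S$.

*Proof.* Fix $\theta_0\in V$. Let $L=\lceil\log_2(20S/\zeta)\rceil$ and $\zeta'=\zeta/(CL)$, for a large absolute constant $C$.

**Step 1: Stretches.** Let $\alpha$ be a distribution on the root set with entries at least $\eta/S$. For $s'\in U(\tau)$, define the backward kernel
$$R_\tau(s\mid s')\ \propto\ \alpha(s)Z^{\theta_0}(\tau;s,s').$$
A *stretch* follows the plan for at least one step. It stops at a leaf, or as soon as $R_\tau$ has Dobrushin coefficient at most $1/4$. If the root set is a singleton, the stretch is one step and its law is already flat. Otherwise the coefficient exceeds $1/4$ at every inner node of the stretch.

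For $E\subseteq[S]$, put $X^E_\tau(s')=R_\tau(E\mid s')$. Call $(E,c)$, with $c\in\{\frac1{16},\dots,\frac{14}{16}\}$, *valid* at $\tau$ if
$$\min X^E_\tau<c\quad\text{and}\quad\max X^E_\tau>c+\tfrac1{16}.$$
Every inner node of the stretch has a valid pair. The values of $X^E$ at a child are averages of its values at the parent, so an invalid pair never becomes valid again.

Order the pairs. Using the first valid pair at $\tau$, define
$$U^-(\tau)=\{s'\in U(\tau):X^E_\tau(s')\le c+\tfrac1{16}\},\qquad U^+(\tau)=\{s'\in U(\tau):X^E_\tau(s')\ge c\}.$$
These sets cover $U(\tau)$, and each has between $1$ and $w-1$ elements. Label the hidden path by the sign of a set containing its initial state. *Flip* the label whenever the state at an inner node lies in $U(\tau)$ but outside the labelled set.

**Step 2: Flips are few.** Start from $\alpha$ under $\theta_0$, and condition on reaching a node of depth $t$ without $\dagger$. By the Markov property,
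$$X^E_{\tau_j}(s_j)=\mathbb P(s_0\in E\mid s_j,\dots,s_t),$$
which is a martingale as $j$ decreases. Between consecutive flips under the same pair $(E,c)$, it crosses $[c,c+\frac1{16}]$.

So $J$ flips force at least $J/(28\cdot2^S)-1$ upcrossings for some pair. Apply the upcrossing inequality and take a union bound over pairs and depths. For some $J=\lambda^{\rm poly}$, the probability of $J$ flips is at most $\zeta'\eta/S$. From any single starting state it is therefore at most $\zeta'$.

**Step 3: A stretch is flat.** A *run* starts at the root or at a flip. It ends with the step that causes the next flip, causes $\dagger$, or ends the stretch.

Before its last step, a run follows an admissible plan with sets $U^-$ or $U^+$. Apply regularity to this plan cut at each possible depth, giving arbitrary singleton subsets to nodes where the stretch has ended. Then multiply by the probability of the last step. This approximates the law of a run by $(k+1,2\gamma')$-flat polynomials, with $\ell_1$ error at most $(H+1)\xi'$.

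Composing $J$ runs gives $(J(k+1),2J\gamma')$-flat polynomials with error at most $(1+(H+1)\xi')^J-1\le\zeta'$. In particular, the probability of $J$ flips is within $\zeta'$ of a flat polynomial. By Step 2 it is $O(\zeta')$ on all of $V$. Discarding that event leaves a flat approximation $(F_\omega)$ to the law $(Z_\omega)$ of the stretch, with error $O(\zeta')$.

Rescale each $F_\omega$ to equal $Z_\omega^{\theta_0}$ at $\theta_0$. If $F_\omega$ vanishes, use the constant $Z_\omega^{\theta_0}$. By flatness, this changes $F_\omega$ by at most $2|F_\omega(\theta_0)-Z^{\theta_0}_\omega|$. Now apply Lemma 6. We obtain a stochastic kernel that is exact at $\theta_0$, has flatness $O(J\gamma')$, and has error $O(\zeta')$ on $V$.

**Step 4: Forgetting.** A move consists of $L$ consecutive stretches, or fewer if the plan ends. For the first stretch, $\alpha$ is uniform. For each later one, it is the resulting normalized forward vector under $\theta_0$. Its entries are at least $\eta/S$, because all one-step probabilities lie in $[\eta,1]$.

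The product of the flat kernels has flatness $O(LJ\gamma')\le\gamma_1/2$ and error at most $\zeta/2$. Let $P(y\mid s)$ be its outcome marginal.

Suppose the move ends at an inner node $y$. Under the flat kernels at any $\theta\in V$, each stretch has a backward kernel within an entrywise factor $e^{\gamma_1}$ of the one at $\theta_0$. Its Dobrushin coefficient is therefore at most $1/2$. So, from the uniform start and given $y$, the joint law of the first and last states is within $2^{1-L}$ in $\ell_1$ of the product of its marginals.

Replacing the last state by a draw from its marginal thus costs at most $S2^{1-L}\le\zeta/10$ from each start. That marginal is a normalized vector of flat polynomials, so Lemma 6 gives $\beta_y$, with a further error of at most $\zeta/10$. Its entries are at least $\eta/S$ at $\theta_0$, and hence at least $\eta/2S$ on $V$. ∎

**The surrogate.** Apply Lemma 8 again at each inner node where a move ends. From now on, a *node* is the root or one of these inner nodes. Let $\beta_{\rm root}$ be the point mass at the starting state. We obtain a Markov chain with transitions
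$$p^\theta(y'\mid y)=\sum_s\beta^\theta_y(s)P_y^\theta(y'\mid s).$$
These are $(k\lambda^{\rm poly},2\gamma_1)$-flat. We call this chain the *surrogate*. Its outcome law is within $H\zeta$ of the true law.

### A.3 Separated Models Admit a Probe

Call $\theta,\theta'\in V$ *separated* if some admissible plan of width at most $w$, from some starting state, gives them outcome laws at TV distance more than $1/10$.

A *probe* consists of a state $s$ with $h_s<\infty$, a polynomial $f$, and an experiment. The experiment sees only observations, keeps no memory between executions, and returns a real number or fails. We require the following for **every** $\vartheta\in V$. Starting from hidden state $s$, with probability at least $1/2$, $L_0$ consecutive executions take at most $H-h_s$ steps in total and all return values within $1$ of $f(\vartheta)$.

**Lemma 9.** If $\theta,\theta'$ are separated, there is a probe with $\deg f\le k\lambda^{\rm poly}$ and $|f(\theta)-f(\theta')|\ge\lambda^{-\rm poly}$.

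*Proof.* Let $h$ be the depth of the separating plan, and work with its surrogate.

**Step 1: Information accumulates.** For a node $y$, put
$$q(y)=\sum_{y'}\frac{\big(p^{\theta'}(y'\mid y)-p^\theta(y'\mid y)\big)^2}{p^\theta(y'\mid y)}\ \le\ 9\gamma_1^2.$$
Stop at the first node where the running sum of $q$ exceeds $c_0=10^{-3}$. Under $\theta$, the squared likelihood ratio divided by $\prod(1+q)$ is a martingale. The stopped likelihood ratio thus has second moment at most $e^{c_0}$, so the stopped laws are within TV distance $0.02$.

The full surrogate laws are at distance at least $1/11$. That distance is at most the stopped distance plus the probability of stopping. Hence
$$\mathbb P^\theta\Big(\sum q>c_0\Big)\ge\frac1{20}.\tag2$$

**Step 2: A control problem.** Define a finite MDP under $\theta$ whose states are the nodes. At state $y$, the hidden state is drawn from $\beta^\theta_y$. For every node $x$, two actions are available:

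* a *single* executes the move at $x$;
* a *double* executes the move at $x$, reaching $x'$, and then the move at $x'$, reaching $x''$.

The process *loses* if the hidden state is outside $U(x)$, or if a move ends in $\dagger$ or a leaf. Otherwise a clock rings with probability $1-(1-\frac1{2h})^\ell$, where $\ell$ is the number of steps used. A ring is also a loss. A double that has not lost then *wins* with probability $q(x')$. In all remaining cases, the process continues from the node reached.

Each action ends the process with probability at least $1/2h$, so an optimal stationary policy exists. Let $v$ be its winning probability, with $v(\text{win})=1$ and $v(\text{lose})=0$.

Consider following the original tree with doubles, preceded by one single with probability $1/2$. On the event in (2), the nodes other than the first and last have total $q$ at least $c_0/2$. One of the two parities therefore collects at least $c_0/4$. The clock stays silent with probability at least $1/2$. Thus $v(\text{root})\ge c_1:=10^{-6}$.

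**Step 3: A small controller.** Under the optimal action at $y$, let $v'$ be the value of the next state. Then $\mathbb E_yv'=v(y)$. Put
$$T(y)=\mathbb E_y|v'-v(y)|\ \ge\ v(y)/2h.$$
Call two nodes *$\rho$-close* if each of their vectors $\beta^\theta$ is entrywise within a factor $1\pm\rho$ of the other. The nodes split into $O(\lambda/\rho)^S$ groups of mutually $\rho$-close nodes.

Suppose $\tilde y$ is $\rho$-close to $y$, and we use the optimal action of $y$ at $\tilde y$. Then every next-state probability changes by a factor within $1\pm\rho$. So for every $1$-Lipschitz function $\phi$,
$$\big|\mathbb E_{\tilde y}\,\phi(v')-\mathbb E_y\,\phi(v')\big|\le\rho\,T(y).\tag3$$
Optimality then gives $v(\tilde y)\ge v(y)-\rho T(y)$.

Classify the nodes with $v>c_1/2$ by their $\frac1{10}$-group and by the dyadic scale of $T$. Let $\mathcal C$ contain $c_1/2$ and the value $v$ of one node from each class. Then $m_0:=|\mathcal C|\le\lambda^{\rm poly}$. Each classified node $y$ has some $c\in\mathcal C$ with $|v(y)-c|\le T(y)/5$. For this $c$,
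$$\mathbb E_y(v'-c)_+-(v(y)-c)_+\ \ge\ \mathbb E_y\big(v'-v(y)\big)_+-|v(y)-c|\ \ge\ 0.3\,T(y).$$
The function $\Psi(x)=\sum_{c\in\mathcal C}(x-c)_+$ is nondecreasing and $m_0$-Lipschitz. Applying Jensen's inequality to its other terms gives
$$\mathbb E_y\Psi(v')\ge\Psi(v(y))+0.3\,T(y).\tag4$$

Now take $\rho=0.01/m_0$, which gives $m\le\lambda^{\rm poly}$ groups. In each group $z$, choose a node $y_z$ that maximizes $v$. The *controller* remembers only the current group $z$ and plays the optimal action of $y_z$.

By (3), (4) and the choice of $y_z$, the process $\Psi(v(y_z))$ is a submartingale. This is trivial when $v(y_z)\le c_1/2$, since $\Psi$ then vanishes. It starts at $c_1/2$ or more, and it ends at $0$ or at $\Psi(1)\le m_0$. So the controller wins with probability at least $c_1/2m_0$.

Fix a group $z$ at which it wins with probability at least $c_1/(2m_0m)$. The action at $z$ is a double. Write $\beta=\beta^\theta_{y_z}$.

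**Step 4: A cycle that works for every model.** For $\vartheta\in V$, run the same controller with the surrogate moves of $\vartheta$. Keep the clock probabilities and the numbers $q(x')$ fixed. Send wins and losses to a state $\circ$, which restarts at $z$ with hidden law $\beta$.

This is a Markov chain on $\circ$ and the pairs (group, hidden state). Its transition probabilities are $(k\lambda^{\rm poly},4\gamma_1)$-flat. Restricted to the states reachable from $\circ$, it is irreducible.

A *cycle* is an excursion between visits to $z$. Let $\nu^\vartheta$ be the stationary hidden law at the start of a cycle. Let $\varphi^\vartheta$ be the stationary probability that a cycle passes through $\circ$. In terms of the tree weights $\Pi$,
$$\nu^\vartheta(s)=\frac{\Pi(z,s)}{\sum_{s'}\Pi(z,s')},\qquad \varphi^\vartheta=\frac{\Pi(\circ)}{\sum_{s'}\Pi(z,s')}.$$
Each tree has at most $mS$ edges, so the weights are $(k\lambda^{\rm poly},4mS\gamma_1)$-flat. We require $4mS\gamma_1\le0.01$. Then $\varphi^\vartheta\le1.1\varphi^\theta$.

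On entering $z$, the hidden state is freshly drawn from $\beta$, or from $\beta_y^\vartheta$ for some $y\in z$. The law $\nu^\vartheta$ is a mixture of these. Hence
$$\text{every entry law is entrywise within a factor }1\pm0.1\text{ of }\nu^\vartheta.\tag5$$

Let $Q=\mathbb E^\theta q(x')$ for the action at $z$ started from $\beta$, counting $0$ when $x'$ is not a node. Under $\theta$, each visit to $z$ wins there with probability at most $1.1Q$. It reaches $\circ$ before the next visit with probability at least $0.9\varphi^\theta$. So $c_1/(2m_0m)\le1.1Q/(0.9\varphi^\theta)$. With $M=4m_0m/c_1$, we conclude that
$$\frac1{2h}\le\varphi^\vartheta\le MQ\qquad\text{for all }\vartheta\in V.\tag6$$

**Step 5: The estimator.** From the first action of each cycle, record
$$g=\frac{p^{\theta'}(x''\mid x')}{p^\theta(x''\mid x')}-1,$$
with $g=0$ if $x'$ is not a node. Let $G(\vartheta)$ be the stationary mean of $g$. Given $x'$, its mean is $0$ under $\theta$ and $q(x')$ under $\theta'$. By flatness and (5),
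$$G(\theta)=0,\qquad G(\theta')\ge Q/2,\qquad \mathbb E^\vartheta g^2\le2Q.$$

We have $G(\vartheta)=\sum_s\nu^\vartheta(s)\,\mathbb E^\vartheta[g\mid s]$. The conditional means are polynomials bounded by $1$ on $V$, and $Q\ge1/(2hM)$ by (6). Applying Lemma 6 to $\nu$ gives a polynomial $\tilde G$ of degree $k\lambda^{\rm poly}$ with $|\tilde G-G|\le Q/10$ on $V$.

By (5), each cycle reduces the largest relative deviation of the hidden law from $\nu^\vartheta$ by a factor of at least $10$. In the stationary chain, therefore, $|\mathrm{Cov}(g_i,g_{i+j})|\le2Q\cdot10^{-j}$. The average $\bar g$ over $N$ cycles has variance at most $3Q/N$.

For a large absolute constant $C$, set
$$N=\Big\lfloor\frac1{CSL_0MQ}\Big\rfloor,\qquad \Gamma=CSL_0\sqrt M.$$
Since $Q\le9\gamma_1^2$, taking $\gamma_1$ small ensures $N\ge1$.

The experiment starts the controller at $z$ and runs $N$ cycles, ignoring the clock and the winning coins. It fails if it reaches a leaf or exceeds $H$ steps. Otherwise it returns $\bar g/(\Gamma Q)$. Put $f=\tilde G/(\Gamma Q)$, so that $|f(\theta')-f(\theta)|\ge0.3/\Gamma$. Let $s$ maximize $\beta$. Admissibility gives $h\le H-h_s$.

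Consider $L_0N$ stationary cycles.

* By (6), they pass through $\circ$ with probability at most $1/CS$.
* A completed run longer than $h$ steps makes the clock ring with probability at least $1/3$. Such runs therefore have probability at most $3/CS$.
* By Chebyshev's inequality, one of the $L_0$ averages is more than $\Gamma Q/2$ from $G(\vartheta)$ with probability at most $24/CS$.

Outside these events, the experiment follows the chain and all its values are within $1$ of $f(\vartheta)$. Starting from $s$ multiplies the failure probabilities by at most $1/\nu^\vartheta(s)\le2S$. Replacing at most $h$ surrogate moves by real ones adds at most $h\zeta$. For large $C$, the total is below $1/2$. ∎

### A.4 From No Separated Pair to Regularity

**Lemma 10.** If $V'\subseteq V$ contains no separated pair, then $V'$ splits into $(k\lambda/\gamma)^{\rm poly}$ cells that are $(w,k\lambda^{\rm poly},\gamma,\xi)$-regular.

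*Proof.* Fix an admissible plan of width at most $w$, a starting state, and $\theta,\theta'\in V'$. From any node of the surrogate, run until a node where the log-likelihood ratio has changed by at least $1$.

This stopped subtree is an admissible plan. Its surrogate laws under $\theta$ and $\theta'$ are therefore within TV distance $1/10+\gamma_1+2H\zeta\le1/8$. So the change occurs with $\theta$-probability at most
$$\frac18\Big(\frac1{e-1}+\frac1{1-e^{-1}}\Big)\le\frac12.$$
Each such excursion changes the log-ratio by at most $2$, and so does the final incomplete one. Restarting after each excursion gives
$$\mathbb P^\theta\big(|\text{log-likelihood ratio}|>2j\big)\le2^{-j}.\tag7$$

The surrogate probability of an outcome $\omega\ne\dagger$ is a product of at most $H$ flat polynomials. We may ignore outcomes for which it vanishes. Taylor expansion gives a polynomial $\ell_\omega$, of degree at most $k_2=k\lambda^{\rm poly}$, within $\xi/100$ of its logarithm on $V$.

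Take the points $\theta_1,\dots,\theta_n$ of (1) for $V'$ and degree $k_2$. Let $j=\lceil\log_2(10n/\xi)\rceil$, and call $\omega$ *good* if $\mathrm{osc}_{V'}\ell_\omega\le2n(2j+1)$. Apply (7) with each $\theta'=\theta_i$, and apply (1) to $\ell_\omega-\ell_\omega(\theta)$. This shows that, under every $\theta\in V'$, the outcomes that are not good have surrogate probability at most $\xi/10$.

Split $V'$ using Lemma 7, with degree $k_2$ and $\rho=\gamma/(4n(2j+1))$. This partition does not depend on the plan. On each new cell, every good $\ell_\omega$ has oscillation at most $\gamma/2$.

For good $\omega$, expand $e^{\ell_\omega}$ about one of its values on the cell, to order $O(\lambda)$ and relative error $\xi/100$. The result is $(k\lambda^{\rm poly},\gamma)$-flat. For other $\omega$, use $0$. The total $\ell_1$ error, including the surrogate error $H\zeta$, is below $\xi$. ∎

### A.5 Proof of Theorem 3

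Each distribution in the true model is within TV distance $SO\eta$ of a grid distribution. Hence some $\theta^\star\in\Theta$ changes the law of an episode, including its hidden states, by at most $\delta/10K$. At a cost of $\delta/10$ in failure probability, we assume that $\theta^\star$ generates the data.

**Proposition 11 (One level).** Under the conventions of A.1, there is a procedure that runs $(k\lambda)^{\rm poly}$ probes, each for $N'$ episodes. It returns at most $(k\lambda/\gamma)^{\rm poly}$ subcells of $V$, all $(w,k\lambda^{\rm poly},\gamma,\xi)$-regular.

Suppose $\theta^\star\in V$ and each launch policy stops in its state with probability at least $u/2$. Then some returned cell contains $\theta^\star$, except with probability $e^{-uN'/4}+N'\delta/10K$ per probe.

*Proof.* Choose a probe for each separated pair by Lemma 9. Let $\Delta=\lambda^{-\rm poly}$ be the guaranteed separation. Take a spanner $f_1,\dots,f_n$ of the probes' polynomials, so $n\le(k\lambda)^{\rm poly}$.

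In each of the $N'$ episodes for $f_i$, run the relevant launch policy and then execute the experiment $L_0$ times. *Accept* the first value if all executions finish and all values are within $2$ of it.

Call a real number $y$ *heavy* if, from some hidden state under $\theta^\star$, one execution returns a value within $2$ of $y$ with probability above $1/2$. Two numbers that are heavy for the same state are within $4$ of each other. So the heavy numbers lie in $S$ intervals of length $4$. By the Markov property, an episode accepts a number that is not heavy with probability at most $2^{1-L_0}\le\delta/10K$.

If the accepted values of some probe do not fit in $S$ intervals of length $4$, discard $V$. Otherwise keep the models for which every $f_i$ is within $1$ of one of its accepted values. Under the launch assumption, each episode accepts a value within $1$ of $f_i(\theta^\star)$ with probability at least $u/4$. This gives the probability claim.

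On the retained models, each $f_i$ ranges over $S$ intervals of length $6$. Cut these intervals at spacing $\Delta/2n$, and split the models by sign pattern. This yields $(k\lambda)^{\rm poly}$ cells.

By the spanner property, every chosen probe polynomial has oscillation at most $\Delta/2$ on each of these cells. So no cell contains a separated pair, and Lemma 10 applies. ∎

**Parameters.** At width $S$, take $\gamma=1/(100S)$ and $\xi=\eta/100$. Define the tolerances at lower widths recursively, as in A.1. Each level multiplies $\lambda$ by at most $\rm poly$, and multiplies $1/\gamma$ and the degree by $\lambda^{\rm poly}$. All these quantities therefore stay below $\Lambda^{\rm poly}$.

Regularity at width $0$ asks only for flat coordinates, so Step 1 creates $\Lambda^{\rm poly}$ cells. Each branch of the algorithm runs Step 2 at most $S+1$ times. The total number of cells and probes is thus at most some $N_0=\Lambda^{\rm poly}$, which does not depend on $u$. Set
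$$u=\frac{20N_0\log(10N_0/\delta)}K,\qquad N'=\Big\lceil\frac4u\log\frac{10N_0}\delta\Big\rceil.$$
If $u>1$, the theorem is trivial. Otherwise the probes use at most $K/2$ episodes. The failure probabilities in Proposition 11 sum to at most $\delta/5$.

**Flatness up to the exit.** The sets $U_t$ are nonempty and constant on at most $S$ time intervals. On each interval, a deterministic policy gives an admissible plan. Compose these plans with $\mu$ and the single steps between them, as in Step 3 of Lemma 8.

After Step 2 of the algorithm, this has the following consequence. The joint law of the observations up to time $\min\{t_{\rm ex},H\}$, the exit time and the exit state is within $1/K$ in $\ell_1$ of a vector of $(\Lambda^{\rm poly},0.04)$-flat polynomials.

Since $u\ge10/K$, the tests in Step 3 transfer to $\theta^\star$ whenever the cell contains it. A probability of at least $u$ becomes at least $u/2$, and a probability below $u$ becomes at most $2u$. By induction, the launch assumption holds along the branch of $\theta^\star$. So $\theta^\star$ lies in a final cell.

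**Exits are rare.** In that cell, we claim that for all $s,\pi,\sigma$,
$$\mathbb P^{\theta^\star,\pi}(\sigma=t_{\rm ex}\le H,\ s_\sigma=s)\le2u.$$
If $h_s=\infty$, this follows from the last test in Step 3. If $h_s=0$, the event is impossible.

Otherwise, an exit at $s$ must occur by time $h_s-1$. Consider the first execution of Step 3 that selected the value $h_s$. At that point $s$ was unassigned, and $h_s-1$ was considered and rejected. The sets $U_t$ for $t<h_s$ were already final. This proves the claim.

Sum over $s$, pass to the true model, and apply Definition 1. Every policy exits with probability at most $3S\kappa u$.

**Selection.** In a final cell, each deterministic policy $\pi$ has a polynomial $F_\pi$ of degree $\Lambda^{\rm poly}$ that is within $1/K$ of $\mathbb E^{\theta,\pi}[r\,\mathbf 1\{t_{\rm ex}>H\}]$. In the cell of $\theta^\star$,
$$|V^\pi-F_\pi(\theta^\star)|\le3S\kappa u+2/K.$$

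In each final cell, take a spanner $\pi_1,\dots,\pi_n$ of these polynomials, so that $n\le\Lambda^{\rm poly}$ and $F_\pi=\sum_ic_i(\pi)F_{\pi_i}$ with $|c_i(\pi)|\le1$. Divide $K/4$ episodes among all the spanner policies, obtaining estimates $\hat V^{\pi_i}$. Each cell nominates a maximizer of $\sum_ic_i(\pi)\hat V^{\pi_i}$. Divide the last $K/4$ episodes among the nominees. If $K$ is too small for these divisions, the bound is trivial.

By Hoeffding's inequality, all estimates are accurate to $\Lambda^{\rm poly}/\sqrt K$, except with probability $\delta/5$. In the cell of $\theta^\star$, the interpolated value of every policy then has error at most
$$(n+1)(3S\kappa u+2/K)+n\Lambda^{\rm poly}/\sqrt K.$$
Its nominee has a gap of at most twice this amount. Choosing among the nominees adds $\Lambda^{\rm poly}/\sqrt K$. ∎

### A.6 Remaining Proofs

**Proof of Proposition 2.** Empty sets $U_t$ give $\kappa\ge1$. Stopping at the most likely exit time gives $\kappa\le H+1$.

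1. Suppose an exit at state $s$ and time $t$ is possible. A shortest path reaches $s$ by time $\min\{t,S-1\}$, with probability at least $p_{\min}^S$ under a fixed action sequence. Since the sets increase, this path exits at some fixed time. Stop at that time.
2. If an exit is possible, then $U_0\ne[S]$. Stop at time $0$.
3. Given $\pi$, pick the context $c$ that contributes most to the exit probability. Stop at the first $t$ with $(c,x_t)\notin U_t$, where $x_t$ is the visible component. ∎

**Proof of Theorem 5.** There are $m$ stages, each with an *early* and a *ripe* state, and one absorbing dead state. Stage $i$ has a hidden time scale $t_i\in\{2,4,\dots,2^J\}$. An episode starts in the early state of stage $1$. There are two actions.

* *Wait* moves from early to ripe, or from ripe to dead, with probability $1/t_i$.
* *Advance* moves from ripe to the early state of the next stage. From an early state, or from the last ripe state, it moves to dead.

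Observations are fair bits, except that advancing from the last ripe state emits $1$ with probability $\frac12+\Delta$. The reward is the bit emitted at the $m$-th advance, or $0$ if there is no such advance.

If the learner waits $n_i$ steps in stage $i$, this bit has mean $\frac12+\Delta\psi_t(n)$, where
$$\psi_t(n)=\prod_{i=1}^m\frac{n_i}{t_i}\Big(1-\frac1{t_i}\Big)^{n_i-1}.$$
The choice $n=t$ fits in the horizon and gives $\psi_t\ge e^{-m}$. Each factor is at most $e^{1/2}(n_i/t_i)e^{-n_i/t_i}$, whose sum over the dyadic values of $t_i$ is below $5$. Thus $\sum_t\psi_t(n)\le5^m$ for every $n$.

The same bound holds for the mean $\psi_t(\pi)$ under any policy, because all bits before the $m$-th advance are independent of the hidden path.

Let $\mathbb P_0$ be the law of the interaction when $\Delta=0$. For $x\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_t)$ over $t$ is at most $4\Delta^2K(5/J)^m$. Pinsker's inequality then shows that the average gap is at least
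$$\Delta\Big(e^{-m}-(5/J)^m-\sqrt{2\Delta^2K(5/J)^m}\Big).$$
Take $\Delta^2=e^{-2m}(J/5)^m/(32K)$, so that $\Delta\le1/4$. Each subtracted term is at most $e^{-m}/4$. The gap is therefore at least $\Delta e^{-m}/2$, which exceeds the stated bound. ∎

## References

1. Z. Wang. *Towards More Efficient, Robust, Instance-adaptive, and Generalizable Sequential Decision Making.* PhD thesis, arXiv:2504.09192, 2025. Chapter 3 is joint work with D. Zhou, J. C. S. Lui and W. Sun.
2. N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
3. R. Wang, S. Du, L. Yang and S. Kakade. Is long horizon RL more difficult than short horizon RL? NeurIPS, 2020.
4. Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS, 2021.
5. Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT, 2022.
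6. R. Zhou, Z. Zhang, M. Fazel and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
7. A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
8. C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.
9. Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
10. J. Lee, A. Agarwal, C. Dann and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
11. R. Zhou, R. Wang and S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. ICML, 2023.
12. J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. NeurIPS, 2024.
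13. N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. STOC, 2023.
14. J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
15. J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
16. I. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections, 2008.
17. M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC, 2017.
18. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
19. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968. R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris, 1993.
20. V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. Statist. Probab. Lett., 1989. For entrywise perturbation bounds, see C. O'Cinneide, Numer. Math., 1993.
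21. L. Dubins. Rises and upcrossings of nonnegative martingales. Illinois J. Math., 1962.
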